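\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\eod}{{\hfill $\square$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dnc}{\mathcal{D}^{\mathrm{nc}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}

\begin{document}
\title{Risk Sharing in Matrix-Valued Mean-Field-Type Games: A Sharp Well-Posedness Inequality in the Risk-Averse Linear-Quadratic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much well-posedness is guaranteed by cooperation in risk-averse linear-quadratic mean-field-type games with Brownian noise, one regime and a finite horizon. A problem is well-posed when its Riccati system does not blow up. We prove that the critical risk index under full cooperation, when finite, is a sum of individual shares $s_i\ge0$ with the following property. Whenever the game between competing teams $C$ with risk indices $\lambda_C$ is well-posed, $\sum_C\sqrt{s_C/\lambda_C}>1$, where $s_C$ is the total share of team $C$. We then prove that, on compact sets, there is no other restriction. Any cooperative index and any two disjoint compact sets of well-posed and ill-posed configurations that are compatible with the inequality are realized by a single game with positive definite weights. The game can have smooth time-dependent coefficients and dimension three (two if all teams are individuals), or constant coefficients and a larger dimension. Hence the non-cooperative domain can have arbitrarily many components, and partial cooperation can destroy well-posedness.
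\end{abstract}

\tableofcontents

\section{Introduction}

A classical principle of insurance says that a group can bear more risk than its members can bear separately. For exponential criteria it takes a simple form: when losses can be transferred freely, the reciprocals of the risk indices add up \cite{borch,wilson}. In a dynamic game there are no transfers. Each decision-maker pays for its own effort, and the equilibrium decides who absorbs a shock.

In the linear-quadratic setting, the capacity to bear risk can be measured exactly. The exponential-of-quadratic problem of one decision-maker is solved by a Riccati equation \cite{jacobson}. This equation is solvable precisely below a critical risk index, which is tied to the optimal $H^\infty$ level \cite{glover}. With several decision-makers, the feedback Nash equilibrium is given by coupled Riccati equations \cite{basar,klompstra}. Equations of the same form describe soft-constrained robust equilibria \cite{broek}.

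Barreiro-Gomez, Duncan and Tembine \cite{BDT} derived these equations for matrix-valued mean-field-type games, both with and without cooperation. They attached a critical index $\bar\lambda_i$ to each non-cooperating decision-maker and an index $\bar\lambda$ to the fully cooperative problem, and they proposed the risk-sharing rule
\begin{equation}\label{additive}
\bar\lambda\ \ge\ \bar\lambda_1+\dots+\bar\lambda_n
\end{equation}
\cite[Remark 1]{BDT}. Their argument adds up positivity conditions on the quadratic coefficients of the equations. It is a valid comparison of those conditions, but the conditions are not necessary for solvability. For the true critical indices, (\ref{additive}) can fail; see Remark \ref{rem:fail}.

Our goal is to find the best statement that can take the place of (\ref{additive}). This involves three questions.
\begin{itemize}
\item Which sets of risk indices can make a non-cooperative game well-posed?
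\item What does such a set imply about the fully cooperative problem?
\item Does it help if only some of the decision-makers cooperate?
\end{itemize}

Earlier work on solvability mainly gives sufficient conditions. See \cite{pc,fja} for risk-neutral Nash games and \cite{dt} for risk-sensitive mean-field games. Le Ny and Feron \cite{leny} examine how the critical index of a cooperative tracking team changes with its size. Anthropelos and Kardaras \cite{ak} compare Nash and optimal risk sharing in a static market with exponential utilities. For risk-neutral receding-horizon games, Salizzoni et al.\ \cite{sal} observe numerically that stable and unstable horizons can alternate. We know of no earlier description of the possible well-posedness domains of risk-sensitive games.

\subsection*{Our contribution}

We answer the three questions for risk-averse decision-makers, treating all divisions into competing teams at once.
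\begin{itemize}
\item Theorem \ref{thm:1} splits a finite cooperative index into shares, $\bar\lambda=s_1+\dots+s_n$. Every well-posed game between teams satisfies $\sum_C\sqrt{s_C/\lambda_C}>1$, where $s_C=\sum_{i\in C}s_i$.
\item Theorem \ref{thm:2} is the converse on compact sets. Choose the shares, any compact set on which the inequality holds, and any second compact set disjoint from the first. Then some game is well-posed on the first set, is ill-posed on the second, and has cooperative index exactly $\sum_is_i$.
\end{itemize}
Thus the lower bound on $\bar\lambda$ is optimal for every compact set of well-posed configurations. The second theorem also shows that the non-cooperative domain cannot in general be described by individual thresholds. Table \ref{tab} compares these results with \cite{BDT}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\hline
& \cite{BDT} & this work\\ \hline
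Object compared & positivity conditions & solvability on $[0,T]$\\
Non-cooperative domain & thresholds $\bar\lambda_i$ & any pattern on disjoint compact sets\\
Full cooperation & additive rule & square-root inequality, with converse\\
Partial cooperation & not compared & can destroy well-posedness\\ \hline
\end{tabular}
\caption{Risk sharing among risk-averse decision-makers.}\label{tab}
\end{table}

The proofs use several known ideas. Theorem \ref{thm:1} combines square completion with the convexity of Riccati inequalities in the inverse variable \cite{boyd}. For Theorem \ref{thm:2}, we regard the coefficients of the game as inputs that steer a whole family of Riccati systems. Generating polynomials in the parameter of such a family is the basic method of ensemble control \cite{lk}, and our limit argument is a saturation argument in the sense of \cite{jk}. The penalties that enforce a division of effort are in the spirit of forcing contracts \cite{holmstrom}. Time dependence is removed by a finite-dimensional version of Howland's clock \cite{howland}.

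Section \ref{sec:form} formulates the problem and Section \ref{sec:main} states the two theorems. Section \ref{sec:rel} draws their consequences. The theorems are proved in Section \ref{sec:proof}.

\subsection*{Notation and Preliminaries}

The horizon $T>0$ and the number $n\ge2$ of decision-makers are fixed. Transposition is denoted by $*$, and $\langle X,Y\rangle=\mathrm{trace}(X^*Y)$. Matrix norms are operator norms. We identify symmetric matrices with quadratic forms. For $M\succeq0$, matrices $Z_l$ and numbers $c_l>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\sum_l\frac{Z_l^*MZ_l}{c_l}\ \succeq\ \frac{(\sum_lZ_l)^*M(\sum_lZ_l)}{\sum_lc_l}.
\end{equation}

\section{Problem Formulation}\label{sec:form}

We use the risk-sensitive model of \cite{BDT}, which has no jumps and one regime. The state $X$, the controls $U_i$ and the Brownian motion $B$ take values in $\R^{d\times d}$. With $\bar X=\mathbb EX$ and $\bar U_i=\mathbb EU_i$, the dynamics and costs are
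\begin{align*}
dX={}&\Big[B_1X+\bar B_1\bar X+\sum_{j=1}^n(B_{2j}U_j+\bar B_{2j}\bar U_j)\Big]dt+S_0\,dB,\\
L_i={}&\langle G_i(X(T)-\bar X(T)),X(T)-\bar X(T)\rangle+\langle(G_i+\bar G_i)\bar X(T),\bar X(T)\rangle\\
&+\int_0^T\langle Q_i(X-\bar X),X-\bar X\rangle+\langle(Q_i+\bar Q_i)\bar X,\bar X\rangle\,dt\\
&+\int_0^T\langle R_i(U_i-\bar U_i),U_i-\bar U_i\rangle+\langle(R_i+\bar R_i)\bar U_i,\bar U_i\rangle\,dt.
\end{align*}
The control weights are positive definite. Put
\[
A=B_1,\qquad E_i=B_{2i}R_i^{-1}B_{2i}^*,\qquad \Sigma=2S_0S_0^*.
\]
By a \emph{game} we mean bounded measurable data $(A,\Sigma,E_i,Q_i,G_i)$ on $[0,T]$ with $\Sigma,E_i,Q_i,G_i\succeq0$. A game is \emph{regular} if the data are smooth and all of $\Sigma,E_i,Q_i,G_i$ are positive definite.

\subsection{Competing Teams}

\begin{defi}[Configuration]
A configuration $\kappa=(\pi,\lambda)$ consists of a partition $\pi$ of $\{1,\dots,n\}$ into at least two teams and a risk index $\lambda_C>0$ for each $C\in\pi$. It is non-cooperative if every team has one member. The space of configurations is a disjoint union of open orthants, one for each partition. \eod
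\end{defi}

We write $[i]$ for the team of $i$, and $E_C,Q_C,G_C$ for the sums of $E_i,Q_i,G_i$ over $i\in C$. Team $C$ acts as one decision-maker and minimizes $\lambda_C^{-1}\log\mathbb E\exp(\lambda_C\sum_{i\in C}L_i)$. The equilibrium of \cite[Theorem 2]{BDT} has $U_i-\bar U_i=-R_i^{-1}B_{2i}^*P_{[i]}(X-\bar X)$, where\footnote{In that theorem $B_1$ and $B_1^*$ are interchanged. We use the order given by It\^o's formula, as in \cite[Corollary 4]{BDT}.}
\begin{equation}\label{nash}
\left\{\begin{array}{l}
-\dot P_C=Q_C+F^*P_C+P_CF+P_C(E_C+\lambda_C\Sigma)P_C,\qquad P_C(T)=G_C,\\[2pt]
F=A-\sum_{C'\in\pi}E_{C'}P_{C'}.
\end{array}\right.
\end{equation}

\begin{defi}[Well-Posedness Domain]
The domain $\D$ is the set of configurations for which (\ref{nash}) has a solution on $[0,T]$. These are called well-posed and the others ill-posed. The non-cooperative part of $\D$ is denoted by $\Dnc\subset(0,\infty)^n$. \eod
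\end{defi}

The set $\D$ is open, by continuous dependence. By variation of constants, $P_C\succeq0$ wherever it exists, and $P_C\succ0$ if $G_C\succ0$.

The means $\bar U_i$ come from a separate Riccati system that contains no risk index. Every regular game arises from the model with $B_{2i}=I$, $R_i=E_i^{-1}$, $S_0=(\Sigma/2)^{1/2}$, $\bar B_{2i}=-I$, and the other barred coefficients equal to zero. The system for the means is then linear, so it causes no blow-up in our examples.

\subsection{Full Cooperation}

Let $E_0,Q_0,G_0$ be the sums over all decision-makers. The cost $\sum_iL_i$ with risk index $\mu$ leads to \cite[Corollary 4]{BDT}
\begin{equation}\label{coop}
-\dot P_0=Q_0+A^*P_0+P_0A-P_0(E_0-\mu\Sigma)P_0,\qquad P_0(T)=G_0.
\end{equation}
This is (\ref{nash}) with a single team.

\begin{defi}[Cooperative Index]
The cooperative index $\bar\lambda$ is the supremum of the numbers $\mu\ge0$ for which (\ref{coop}) has a solution on $[0,T]$. \eod
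\end{defi}

We recall the comparison principle. A symmetric $Y$ on $[0,T]$ is a \emph{supersolution} if it satisfies both relations in (\ref{coop}) with $\succeq$. In that case $Z=Y-P_0$ satisfies $-\dot Z\succeq H^*Z+ZH$ with $H=A-\frac12(E_0-\mu\Sigma)(Y+P_0)$. Hence $0\preceq P_0\preceq Y$, and $P_0$ exists on $[0,T]$.

For $\mu=0$ the solution always exists. We denote it by $P^{\rm rn}$; it gives the optimal cost of the deterministic linear-quadratic problem. It follows that $\bar\lambda\in(0,\infty]$, that the solvable indices $\mu\ge0$ form the interval $[0,\bar\lambda)$, and that $P_0\succeq P^{\rm rn}$ for these indices.

\section{Main Results}\label{sec:main}

For $s\in[0,\infty)^n$ and a configuration $\kappa=(\pi,\lambda)$, define
\[
\Gamma_s(\kappa)=\sum_{C\in\pi}\sqrt{\frac{s_C}{\lambda_C}},\qquad s_C=\sum_{i\in C}s_i .
\]

\subsection{The Risk-Sharing Inequality}

\begin{theorem}\label{thm:1}
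For every game with $\bar\lambda<\infty$, there are numbers $s_1,\dots,s_n\ge0$ such that
\[
s_1+\dots+s_n=\bar\lambda\qquad\text{and}\qquad\Gamma_s(\kappa)>1\quad\text{for all }\kappa\in\D .
\]
\eod
\end{theorem}

\subsection{The Converse}

\begin{theorem}\label{thm:2}
Let $s\in[0,\infty)^n$ be nonzero. Let $K_+$ and $K_-$ be disjoint compact sets of configurations with $\Gamma_s>1$ on $K_+$. Then there is a regular game on $[0,T]$ with
\[
K_+\subset\D,\qquad K_-\cap\D=\emptyset,\qquad\bar\lambda=s_1+\dots+s_n .
\]
Such a game exists in each of the following two classes.
\begin{itemize}
\item[(a)] Games with time-dependent coefficients and $G_i=Q_i(T)$, in any prescribed dimension $d\ge3$. If $K_+\cup K_-$ contains only non-cooperative configurations, $d=2$ is also possible.
\item[(b)] Games with constant $A,\Sigma,E_i,Q_i$ and separate terminal weights $G_i$, in some dimension depending on $s$ and $K_\pm$. \eod
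\end{itemize}
\end{theorem}

The two theorems combine into a characterization.

\begin{coro}\label{cor:iff}
Let $K_\pm$ be disjoint compact sets of configurations, with $K_+$ nonempty, and let $0<\sigma<\infty$. A game with $K_+\subset\D$, $K_-\cap\D=\emptyset$ and $\bar\lambda=\sigma$ exists if and only if
\[
\sigma>\min\Big\{\sum_is_i\ :\ s\in[0,\infty)^n,\ \ \Gamma_s\ge1\text{ on }K_+\Big\}.
\]
\eod
\end{coro}
Indeed, $K_+$ is compact and $\Gamma_{cs}=\sqrt c\,\Gamma_s$. The condition therefore says exactly that $\Gamma_s>1$ on $K_+$ for some $s$ with sum $\sigma$. Notice that $K_-$ does not enter it.

\begin{remark}[Meaning of the Shares]
Suppose that a unit shock has to be removed, and that removing a fraction $\theta_i$ costs decision-maker $i$ the amount $\theta_i^2/s_i$. Team $C$ can remove a fraction $\theta$ at cost $\theta^2/s_C$. So $\Gamma_s(\kappa)>1$ says that the work can be divided with each team paying less than $1/\lambda_C$. In the proof of Theorem \ref{thm:2} we build one game whose equilibrium finds such a division on $K_+$ and selects a wasteful one on $K_-$. \eod
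\end{remark}

\section{Relationship Between Cooperative and Non-Cooperative Well-Posedness}\label{sec:rel}

\subsection{Harmonic and Additive Rules}

The inequality contains the classical rule of \cite{borch,wilson} at one extreme and a valid form of (\ref{additive}) at the other.

\begin{coro}\label{cor:rules}
\begin{itemize}
\item[(i)] If $\lambda\in\Dnc$, then $\bar\lambda>(\sum_i1/\lambda_i)^{-1}$. For each $\lambda\in(0,\infty)^n$, every finite value above this bound is the cooperative index of a regular game with $d=2$ and $\lambda\in\Dnc$.
\item[(ii)] Suppose that, for each $i$, $\Dnc$ contains a sequence along which $\lambda_i=\ell_i$ and all the other indices tend to infinity. Then $\bar\lambda\ge\ell_1+\dots+\ell_n$. \eod
\end{itemize}
\end{coro}
To see this, we may assume $\bar\lambda<\infty$. The bound in (i) follows from $1<\Gamma_s^2\le\bar\lambda\sum_i1/\lambda_i$. Its optimality is Theorem \ref{thm:2} with $s_i$ proportional to $1/\lambda_i$. In (ii), passing to the limit in $\Gamma_s>1$ gives $s_i\ge\ell_i$.

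\begin{remark}\label{rem:fail}
Without a hypothesis such as the one in (ii), the rule (\ref{additive}) can fail by a factor $n^2$. Take $d=1$, $A=E_i=0$ and $\Sigma=Q_i=G_i=1$. The equations decouple into $-\dot P_i=1+\lambda_iP_i^2$, so $\Dnc=(0,\ell)^n$ for some finite $\ell$. The function $P_0/n$ solves the same equation with index $n\mu$. Hence $\bar\lambda=\ell/n$, whereas $\sum_i\bar\lambda_i=n\ell$. \eod
\end{remark}

\subsection{Absence of Individual Thresholds}

\begin{coro}\label{cor:shape}
Let $W\subset(0,\infty)^n$ be compact, let $O$ be open, and let $K\subset O\cap W$ be compact. There is a regular game with $K\subset\Dnc\cap W\subset O$. It can have $d=2$ and time-dependent coefficients, or constant coefficients and a larger dimension. In both classes, $\Dnc$ can have arbitrarily many connected components. \eod
\end{coro}
For the first statement, take $K_+=K$, $K_-=W\setminus O$ and large shares. For the last, let $K_+$ be a finite set and let $K_-$ consist of small spheres around its points. In the same way, well-posedness can be lost and regained any prescribed number of times while one decision-maker becomes more risk-averse and the others stay unchanged.

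\subsection{Partial Cooperation}

\begin{coro}\label{cor:partial}
Let $n\ge3$ and $0<a<b$. There is a regular game with $d=3$ such that $[a,b]^n\subset\Dnc$, while every configuration with indices in $[a,b]$ and a team of two or more members is ill-posed. \eod
\end{coro}
This is again Theorem \ref{thm:2} with large shares. Since $b/a$ is arbitrary, no fixed reduction of the risk indices compensates for a partial merger in all games. This contrasts with the guarantee for full cooperation in Corollary \ref{cor:rules}(i).

\subsection{The Scalar Case}

For two decision-makers, dimension two in Theorem \ref{thm:2}(a) cannot be lowered.

\begin{prop}
If $n=2$ and $d=1$, then $\Dnc$ meets every line parallel to an axis in an interval, possibly empty. \eod
\end{prop}
\pf Let $P$ and $P'$ be the solutions for $(\lambda_1,\lambda_2)$ and $(\lambda_1',\lambda_2)$, where $\lambda_1<\lambda_1'$. Put $u=P_1'-P_1$ and $v=P_2-P_2'$. On the common interval of existence,
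\[
-\dot u=c_1u+2E_2P_1v+(\lambda_1'-\lambda_1)\Sigma(P_1')^2,\qquad-\dot v=c_2v+2E_1P_2'u,
\]
with locally bounded $c_1,c_2$ and zero terminal values. The couplings and the forcing term are nonnegative, so $u,v\ge0$. The solution for an index between two well-posed ones therefore stays between two bounded solutions. The other axis is symmetric. \eod

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of the Risk-Sharing Inequality (Theorem \ref{thm:1})}

For $a\in(0,\infty)^n$, let $\Lambda(a)$ be the cooperative index for the weighted cost $\sum_iL_i/a_i$. The corresponding equation is
\begin{equation}\label{weighted}
-\dot Y=\sum_i\frac{Q_i}{a_i}+A^*Y+YA-Y\Big(\sum_ia_iE_i-\mu\Sigma\Big)Y,\qquad Y(T)=\sum_i\frac{G_i}{a_i}.
\end{equation}
We have $\Lambda(1,\dots,1)=\bar\lambda$. Replacing $(a,\mu,Y)$ by $(ca,c\mu,Y/c)$ shows that $\Lambda(ca)=c\Lambda(a)$ for $c>0$.

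\medskip\noindent\emph{Step 1: $\Lambda(a+a')\ge\Lambda(a)+\Lambda(a')$.}
Let $0\le\mu<\Lambda(a)$ and $0\le\mu'<\Lambda(a')$. Add a small positive multiple of $I$ to the two terminal values. The two solutions still exist on $[0,T]$, and they are positive definite. Let $W$ and $W'$ be their inverses. Then
\[
\dot W=\sum_i\frac{WQ_iW}{a_i}+WA^*+AW-\sum_ia_iE_i+\mu\Sigma,\qquad W(T)\succeq\sum_i\frac{W(T)G_iW(T)}{a_i},
\]
and likewise for $W'$. Add the relations and apply (\ref{cs}) for each $i$. The sum $W+W'$ satisfies both relations with $\succeq$ for the parameters $(a+a',\mu+\mu')$. Hence $(W+W')^{-1}$ is a supersolution of (\ref{weighted}) for these parameters, and the claim follows.

\medskip\noindent\emph{Step 2: equilibria give supersolutions.}
Let $(\pi,\lambda)\in\D$ and choose numbers $\alpha_C>0$. Put $a_i=\alpha_{[i]}$, $Z_C=P_C/\alpha_C$ and $Y=\sum_CZ_C$. Summing (\ref{nash}) and completing squares gives
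\begin{align*}
-\dot Y={}&\sum_i\frac{Q_i}{a_i}+A^*Y+YA-Y\Big(\sum_ia_iE_i\Big)Y\\
&+\sum_C\alpha_C(Y-Z_C)E_C(Y-Z_C)+\sum_C\alpha_C\lambda_C\,Z_C\Sigma Z_C .
\end{align*}
By (\ref{cs}), the last sum dominates $\mu Y\Sigma Y$ with $1/\mu=\sum_C1/(\alpha_C\lambda_C)$. So $Y$ is a supersolution of (\ref{weighted}), and
\begin{equation}\label{lower}
\Lambda(a)\sum_C\frac1{\alpha_C\lambda_C}\ge1 .
\end{equation}

\medskip\noindent\emph{Step 3: the shares.}
The function $\Lambda$ is positive, homogeneous and superadditive. It is therefore nondecreasing, finite because $\bar\lambda<\infty$, and concave. Let $s$ be a supergradient at $(1,\dots,1)$. Homogeneity gives $\sum_is_i=\bar\lambda$, and hence
\[
0<\Lambda(a)\le\sum_is_ia_i\qquad\text{for all }a\in(0,\infty)^n.
\]
In particular $s_i\ge0$. Insert this bound in (\ref{lower}), take $\alpha_C=((s_C+\varepsilon)\lambda_C)^{-1/2}$, and let $\varepsilon\to0$. We obtain $\Gamma_s\ge1$ on $\D$. Since $\D$ is open, it contains $(\pi,c\lambda)$ for some $c>1$. Thus $\Gamma_s(\pi,\lambda)\ge\sqrt c>1$. \eod

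\subsection{Proof of the Converse (Theorem \ref{thm:2})}

We first assemble a game with semidefinite data from elementary moves. We then make it regular, remove the time dependence, and adjust $\bar\lambda$.

\subsubsection*{Moves and programs}

Fix a compact set $K$ of configurations. An \emph{array} assigns to each $\kappa\in K$, continuously, nonnegative quadratic forms $(P_C)_{C\in\pi}$. Arrays carry the uniform topology.

Integrate (\ref{nash}) backward over a unit interval on which one coefficient is constant and all the others vanish. This gives four \emph{moves}. Below, $e$ is a unit vector and $\tau>0$ is called the strength.
\begin{itemize}
\item \emph{Weight} ($Q_i=M\succeq0$). The form $M$ is added to $P_{[i]}$.
\item \emph{Drift} ($A$). Every $P_C$ becomes $L^*P_CL$, where $L=\exp A$.
\item \emph{Noise along $e$} ($\Sigma=\tau ee^*$). Every $P_C$ becomes
\[
P_C+\frac{\tau\lambda_CP_Cee^*P_C}{1-\tau\lambda_Ce^*P_Ce}.
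\]
There is no blow-up exactly when all the denominators are positive.
\item \emph{Control by $j$ along $e$} ($E_j=\tau ee^*$). Put
\[
L=I-\frac{\tau ee^*P_{[j]}}{1+\tau e^*P_{[j]}e}.
\]
Every $P_C$ becomes $L^*P_CL$, and the effort $\xi\mapsto|L\xi-\xi|^2/\tau$ is then added to the form of team $[j]$.
\end{itemize}
The formulas are checked by differentiating in $\tau$. In the last one, $L=(I+\tau ee^*P_{[j]})^{-1}$ and the new form of $[j]$ equals $P_{[j]}L$.

A \emph{program} is a finite list of moves whose parameters do not depend on $\kappa$. It is a continuous map on the open set of arrays for which no blow-up occurs on $K$. We say that $\mathbf P'$ can be \emph{approached} from $\mathbf P$ if it is a limit of images of $\mathbf P$ under programs. By continuity and concatenation, this relation is transitive.

We work in $\R^3$ with coordinates $(x,y,z)$ and unit vectors $e_x,e_y,e_z$. The coordinate $y$ carries the shock, $z$ records it, and $x$ is auxiliary. The following moves are called \emph{free}: weights, drifts whose matrix $A$ has a zero $y$-row, and noise or control along $e_x$. During a free move the state coordinate $y$ cannot change.

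\subsubsection*{Reading the configuration}

The first lemma makes one entry of one Riccati matrix an almost arbitrary function of the configuration. Its program involves only $(x,y)$. We write $P_C=p_Cx^2+2r_Cxy+q_Cy^2$.

\begin{lemma}\label{lem:read}
Let $g:K\to\R$ be continuous, let $j$ be a decision-maker, and let $\eta>0$. Some program of free moves, whose drifts only rescale $x$, takes the zero array to an array with $p_{[j]}\le\eta$ and $|r_{[j]}-g|\le\eta$ on $K$. \eod
\end{lemma}
\pf Let $\ee_i$ be the vector indexed by teams that has entry $1$ at $[i]$ and $0$ elsewhere. The moves act on the vectors $(p,r)$ as follows.
\begin{itemize}
\item The weight $(\delta x+by)^2/\delta$ for $i$, with $\delta>0$ and $b\in\R$, adds $(\delta\ee_i,b\ee_i)$.
\item The drift $x\mapsto\delta x$ gives $(\delta^2p,\delta r)$.
\item Noise along $e_x$ divides $(p_C,r_C)$ by $1-\tau\lambda_Cp_C$.
\item Control by $l$ along $e_x$ multiplies $(p_{[l]},r_{[l]})$ by $k=(1+\tau p_{[l]})^{-1}$. For $C\ne[l]$, it gives $\big(k^2p_C,\ k(r_C-\tau kp_Cr_{[l]})\big)$.
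\end{itemize}
These rules do not involve $q$. They make sense for all continuous $(p,r)$ with $p\ge0$, whether or not the pair comes from an array. For such pairs, write $r\leadsto r'$ if $(0,r')$ can be approached from $(0,r)$ by these moves. This relation is transitive and is closed under uniform limits in $r'$.

Letting $\delta\to0$ in the first rule gives $r\leadsto r+b\ee_i$ for every constant $b$.

Next, start from $(0,r)$. Apply the drift $x\mapsto x/\delta$, the weight $x^2$ for $i$, one noise or control move of small strength $\tau$, and the drift $x\mapsto\delta x$. As $\delta\to0$, this shows that $r\leadsto\Phi_\tau r$, where $\Phi_\tau$ is the following linear map.
\begin{itemize}
\item For noise, $\Phi_\tau$ divides $r_{[i]}$ by $1-\tau\lambda_{[i]}$ and fixes the other entries.
\item For control by $l$, $\Phi_\tau r=r-\tau r_{[l]}\ee_i$ where $[l]\ne[i]$, and $\Phi_\tau r=r/(1+\tau)$ where $[l]=[i]$.
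\end{itemize}
In both cases $\Phi_\tau=I+\tau\Psi+O(\tau^2)$ uniformly on $K$. For noise, $\Psi\ee_l=\phi_{il}\ee_i$ for every $l$, where
\[
\phi_{il}(\kappa)=\lambda_{[i]}\one_{\{[i]=[l]\}} .
\]
For control by $l$, $\Psi\ee_l=-\ee_i$ at every configuration.

Let $\mathcal T$ be the set of continuous vector functions $b$ such that $r\leadsto r+cb$ for all continuous $r$ and all $c\in\R$. It is a closed linear space that contains every $\ee_i$. For $b\in\mathcal T$,
\[
r\ \leadsto\ r+\frac c\tau b\ \leadsto\ \Phi_\tau r+\frac c\tau\Phi_\tau b\ \leadsto\ \Phi_\tau r+c\,\frac{\Phi_\tau-I}{\tau}\,b .
\]
Letting $\tau\to0$ gives $\Psi b\in\mathcal T$.

The control case now shows that the closed linear space $\mathcal A=\{f\in C(K):f\ee_l\in\mathcal T\}$ does not depend on $l$. The noise case shows that $\mathcal A$ is stable under multiplication by every $\phi_{il}$, including $i=l$. These functions determine the partition and the indices, so they separate the points of $K$. Since $1\in\mathcal A$, the Stone--Weierstrass theorem gives $\mathcal A=C(K)$. In particular $0\leadsto g\ee_j$. \eod

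\subsubsection*{Enforcing a division of effort}

The next lemma makes decision-maker $i$ multiply $y$ by a prescribed factor $c(\kappa)$. Deviations are punished by the decision-makers outside its team, at a negligible cost to them.

\begin{lemma}\label{lem:stage}
Fix $i$, a number $s_i>0$, and continuous functions $c>0$ and $v_C\ge0$ on $K$. From the array $P_C=v_Cy^2$ one can approach the array
\begin{equation}\label{stage}
P_C=\Big(c^2v_C+\one_{\{i\in C\}}\frac{(1-c)^2}{s_i}\Big)y^2 .
\end{equation}
The programs used consist of free moves and exactly one control move by $i$ along $e_y$, of strength $s_i$. If $K$ contains only non-cooperative configurations, the coordinate $z$ is not needed. \eod
\end{lemma}
\pf Let $(V_C)$ be an array of forms that do not involve $x$. Let $j\ne i$ and $M>0$. We first show that free moves approach the array
\begin{equation}\label{penalty}
V_C+\one_{\{i\in C,\ j\notin C\}}\,M(x-y/c)^2 .
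\end{equation}

Take the program of Lemma \ref{lem:read} for $j$ and $g=1/c$. Let $(\tilde P_C)$ be its output, and let $\tilde p,\tilde r$ be the entries for team $[j]$. Multiply all its weights by $\varepsilon$ and divide all its strengths by $\varepsilon$. Since $V_Ce_x=0$, the rescaled program takes $(V_C)$ to $(V_C+\varepsilon\tilde P_C)$ without blow-up.

Now add the weight $Mx^2$ for $i$, and let $j$ control along $e_x$ with strength $1/\varepsilon$. This move makes the substitution
\[
x\mapsto\frac{x-\tilde ry}{1+\tilde p}\quad\text{if }[i]\ne[j],\qquad\qquad
x\mapsto\frac{x-\tilde ry}{1+\tilde p+M/\varepsilon}\quad\text{if }[i]=[j].
\]
The effort is $O(\varepsilon)$ in both cases. Letting $\varepsilon\to0$ and then $\eta\to0$ gives (\ref{penalty}).

The substitution $x\mapsto z+\delta(x-z)$, with $\delta>0$, is a free drift. As $\delta\to0$, it replaces $x$ by $z$ in (\ref{penalty}), and the result again does not involve $x$. Start from $v_Cy^2$ and carry out this procedure once for each $j\ne i$. We approach
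\[
v_Cy^2+\one_{\{i\in C\}}M'(z-y/c)^2,\qquad M'=(n-|[i]|)M .
\]
Here $M'\ge M$, because there are at least two teams.

Now let $i$ control along $e_y$ with strength $s_i$. The substitution is
\[
y\mapsto\frac{y+s_iM'z/c}{1+s_iv_{[i]}+s_iM'/c^2}=cz+O(1/M),
\]
uniformly on $K$. The remaining penalty is $O(1/M)$. As $M\to\infty$, the array tends to
\[
c^2v_Cz^2+\one_{\{i\in C\}}(cz-y)^2/s_i .
\]
Finally, the free drift $z\mapsto y+\delta(z-y)$ with $\delta\to0$ gives (\ref{stage}).

If all configurations are non-cooperative, a single $j$ suffices. We then omit the replacement of $x$ by $z$ and use $x$ in place of $z$ in the last two steps. \eod

\subsubsection*{A game with semidefinite data}

\begin{lemma}\label{lem:model}
Let $s\in(0,\infty)^n$ and $\mu>\sum_is_i$. Let $K_\pm$ be disjoint compact sets of configurations with $\Gamma_s>1$ on $K_+$. There are a game, a time $t_1\in(0,T)$ and a unit vector $e$ such that:
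\begin{itemize}
\item[(M1)] on $[0,t_1]$ we have $A=0$ and all $E_i=0$, and $\int_0^{t_1}\Sigma\,dt=ee^*$;
\item[(M2)] $K_+\subset\D$;
\item[(M3)] on $K_-$, the solution of (\ref{nash}) exists on $[t_1,T]$ and $\lambda_{[1]}e^*P_{[1]}(t_1)e>1$;
\item[(M4)] $\mu\,e^*P^{\rm rn}(t_1)e>1$.
\end{itemize}
The coefficients are smooth and vanish near $0$ and $T$, and $G_i=0$. The dimension is $3$, or $2$ if $K_+\cup K_-$ contains only non-cooperative configurations. \eod
\end{lemma}
\pf Let $K=K_+\cup K_-$. Choose $M_0>0$ with $\sum_is_i+1/M_0<\mu$. Put $m_0=1$, and let $m_1,\dots,m_n$ be positive continuous functions on $K$, to be chosen below.

Start from the zero array and add the weight $M_0y^2$ for decision-maker $1$. Then apply Lemma \ref{lem:stage} for $i=n,n-1,\dots,1$, with $c=m_i/m_{i-1}$. This approaches the array $v_Cy^2$ with
\[
v_C=\sum_{i\in C}\frac{(m_{i-1}-m_i)^2}{s_i}+\one_{\{1\in C\}}M_0m_n^2 .
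\]

On $K_+$, define
\[
\theta_i=\frac{s_i}{\Gamma_s\sqrt{s_{[i]}\lambda_{[i]}}},\qquad m_i=1-(1-\delta)(\theta_1+\dots+\theta_i),\qquad 0<\delta<1.
\]
Then $\sum_i\theta_i=1$, so $m_i\ge m_n=\delta$. Also $\lambda_C\sum_{i\in C}\theta_i^2/s_i=\Gamma_s^{-2}$ for every team. By compactness, a small $\delta$ gives $\lambda_Cv_C<1$ for all teams on $K_+$.

On $K_-$, let $m_1=\dots=m_n$ be a constant so large that $\lambda_{[1]}v_{[1]}>1$. The functions $m_i$ are continuous on $K$, because $K_+$ and $K_-$ are disjoint and compact.

Fix a program that approximates this array so well that both sets of strict inequalities hold with $e_y^*P_Ce_y$ in place of $v_C$. Append a noise move along $e=e_y$ of strength $1$. This last move causes no blow-up on $K_+$.

Place the moves on consecutive subintervals of $[0,T]$, going backward from $T$, and let $[0,t_1]$ be the last one. On each subinterval, multiply the active coefficient by a smooth nonnegative bump function of integral $1$ supported in the interior. The right side of (\ref{nash}) is linear in the coefficients, so this is only a change of time. This proves (M1)--(M3).

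For (M4), consider the deterministic cooperative problem started at time $t_1$ from the state $e_y$. The coordinate $y$ can change only during the $n$ control moves along $e_y$. Decreasing it by $\Delta_i$ during the move of $i$ costs at least $\Delta_i^2/s_i$. The weight $M_0y^2$ is paid after all these moves. Hence
\[
e^*P^{\rm rn}(t_1)e\ \ge\ \min_{\Delta\in\R^n}\Big[\sum_i\frac{\Delta_i^2}{s_i}+M_0\Big(1-\sum_i\Delta_i\Big)^2\Big]=\frac1{\sum_is_i+1/M_0}>\frac1\mu .
\]
\eod

\subsubsection*{Stability of the construction}

Continuous dependence preserves existence of solutions, but it does not by itself preserve blow-up. The next lemma handles both, and it allows the dimension to grow.

\begin{lemma}\label{lem:transfer}
Let a game of dimension $d$ satisfy (M1)--(M4). Consider games of dimensions $d_N$ whose data, marked by a superscript $N$, are bounded in norm uniformly in $N$ and $t$. Suppose that there are linear isometries $J=J_N:\R^d\to\R^{d_N}$ such that
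\begin{equation}\label{approx}
\begin{gathered}
(A^N)^*J-JA^*,\qquad E_i^NJ-JE_i,\qquad\Sigma^NJ-J\Sigma,\\
Q_i^N-JQ_iJ^*,\qquad G_i^N-JG_iJ^*
\end{gathered}
\end{equation}
tend to zero in norm, uniformly in $t$. Then for all large $N$ we have $K_+\subset\D^N$, $K_-\cap\D^N=\emptyset$ and $\bar\lambda^N\le\mu$. \eod
\end{lemma}
\pf By (\ref{approx}), the matrices $JP_CJ^*$ solve the $N$th system up to errors that tend to zero. On bounded sets, the right side of that system is Lipschitz in operator norm, with a constant independent of $N$. By Gronwall's inequality, $P_C^N$ exists for large $N$ and
\[
\|P_C^N-JP_CJ^*\|\to0,
\]
uniformly on $K_+\times[0,T]$ and on $K_-\times[t_1,T]$. In the same way, $\|P^{{\rm rn},N}-JP^{\rm rn}J^*\|\to0$. In particular $K_+\subset\D^N$.

Suppose that $K_-\cap\D^N$ contains a configuration for infinitely many $N$. For these configurations put $w=Je$, and on $[0,t_1]$ solve
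\begin{equation}\label{test}
\dot\xi=A^N\xi-\sum_C(E_C^N)^{1/2}u_C+\Sigma^Nw,\qquad u_C=(E_C^N)^{1/2}P_C^N\xi,\qquad\xi(0)=0 .
\end{equation}
By (\ref{nash}) and square completion,
\begin{align*}
\frac d{dt}\,\xi^*P_C^N\xi&=-\xi^*Q_C^N\xi-|u_C|^2-\lambda_C\,\xi^*P_C^N\Sigma^NP_C^N\xi+2\,\xi^*P_C^N\Sigma^Nw\\
&\le-|u_C|^2+\lambda_C^{-1}w^*\Sigma^Nw .
\end{align*}
Integrating and using (M1), we get for every team
\begin{equation}\label{diss}
\xi(t_1)^*P_C^N(t_1)\xi(t_1)+\int_0^{t_1}|u_C|^2dt\le\frac{1+o(1)}{\lambda_C}.
\end{equation}
The indices are bounded away from zero on $K_-$. So all the $u_C$ are bounded in $L^2$, and by (\ref{test}) $\xi$ is bounded, uniformly in $N$.

On $[0,t_1]$ we have $\|J^*A^N\|\to0$ and $\|J^*(E_C^N)^{1/2}\|^2=\|J^*E_C^NJ\|\to0$. Applying $J^*$ to (\ref{test}) therefore gives $J^*\xi(t_1)\to e$. Now (\ref{diss}) yields $\lambda_{[1]}e^*P_{[1]}(t_1)e\le1+o(1)$. This contradicts (M3), since $K_-$ is compact.

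Finally, suppose that $\bar\lambda^N>\mu$ for infinitely many $N$. Apply the same argument to the single team with index $\mu$, and use $P_0^N\succeq P^{{\rm rn},N}$ in (\ref{diss}). It gives $\mu\,e^*P^{\rm rn}(t_1)e\le1$, contrary to (M4). \eod

\subsubsection*{Regular games and constant coefficients}

\begin{lemma}\label{lem:regular}
Under the hypotheses of Lemma \ref{lem:model}, each of the classes (a) and (b) of Theorem \ref{thm:2} contains a regular game with $K_+\subset\D$, $K_-\cap\D=\emptyset$ and $\bar\lambda\le\mu$. \eod
\end{lemma}
\pf For (a), extend the data of Lemma \ref{lem:model} by zeros to the prescribed dimension. Add $I/N$ to $\Sigma$ and to every $E_i,Q_i,G_i$, and apply Lemma \ref{lem:transfer}. Note that $G_i=Q_i(T)=I/N$.

For (b), we first turn the running weights into terminal weights. Let $\xi$ denote the original state vector. Suppose that the $l$th weight move adds $M_l$ for decision-maker $i_l$. Introduce a new block of coordinates $\zeta_l$, of the same size as $\xi$, and add $\zeta_l^*M_l\zeta_l$ to the terminal cost of $i_l$. Replace the weight move by the drift $\zeta_l\mapsto\zeta_l+\xi$. All the other moves act on $\xi$ as before.

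Going backward in time, $\zeta_l$ stays decoupled, with a constant diagonal block, until its own drift move. That move adds $M_l$ to the $\xi\xi$ block of $P_{[i_l]}$. So the $\xi\xi$ blocks undergo exactly the original program. Given these blocks, in a noise or control move the mixed blocks solve linear equations, and the remaining blocks are obtained by integration. No new blow-up occurs. The same reasoning applies to $P^{\rm rn}$. We obtain a game, of some dimension $d$, that satisfies (M1)--(M4) and has all $Q_i=0$. Its coefficients extend to smooth $T$-periodic functions.

Let $\mathcal H_N\subset L^2(\R/T\mathbb Z;\R^d)$ be the space of real trigonometric polynomials of degree at most $N$. For a periodic matrix function $M$, let $\widehat M$ be multiplication by $M$ followed by orthogonal projection onto $\mathcal H_N$. This operation preserves adjoints and positive semidefiniteness, and $\|\widehat M\|\le\sup\|M\|$. The operator $\Omega=-d/d\varphi$ is skew-symmetric on $\mathcal H_N$. It generates the shifts $(O_tf)(\varphi)=f(\varphi-t)$, and $O_T=I$.

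Let $\psi_N$ be the Dirichlet kernel of degree $N$, normalized in $L^2$. Define the isometry $J\xi=\psi_N\xi$. On $\mathcal H_N$, consider the regular game with the constant data
\[
\Omega+\widehat A,\qquad\widehat\Sigma+I/N,\qquad\widehat E_i+I/N,\qquad I/N,\qquad JG_iJ^*+I/N
\]
in the roles of $A,\Sigma,E_i,Q_i,G_i$.

The change of variables $P(t)\mapsto O_t^*P(t)O_t$ does not affect solvability. It removes $\Omega$, keeps the terminal weights, and replaces each $\widehat M$ by $O_t^*\widehat MO_t$. The latter is the projected multiplication by $M(t+\cdot)$. Hence
\[
\|O_t^*\widehat MO_tJ-JM(t)\|^2\le\int_{\R/T\mathbb Z}\|M(t+\varphi)-M(t)\|^2\,\psi_N(\varphi)^2\,d\varphi .
\]
Since $\psi_N^2$ is a Fej\'er kernel, the right side tends to zero uniformly in $t$. Taking $M=A^*,E_i,\Sigma$ shows that the transformed games satisfy (\ref{approx}). Their data are uniformly bounded, so Lemma \ref{lem:transfer} applies. \eod

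\subsubsection*{End of the proof}

Let $s$ and $K_\pm$ be as in Theorem \ref{thm:2}, and put $\sigma=\sum_is_i$. Since $K_+$ is compact, we may change $s$ slightly, keeping its sum, so that all $s_i>0$ and still $\Gamma_s>1$ on $K_+$. Choose $h>1$ so close to $1$ that the compact sets
\[
K_\pm'=\{(\pi,c\lambda):(\pi,\lambda)\in K_\pm,\ 1/h\le c\le h\}
\]
are disjoint and $\Gamma_s>1$ on $K_+'$.

Choose $\ell$ larger than every index in $K_-'$, and so large that $1-n\sqrt{h\sigma/\ell}\ge h^{-1/2}$. For each $i$, add to $K_+'$ the non-cooperative configuration with $\lambda_i=s_i$ and $\lambda_j=\ell$ for $j\ne i$. These $n$ points lie outside $K_-'$ and satisfy $\Gamma_s>1$.

Lemma \ref{lem:regular}, with $\mu=h\sigma$, gives a regular game in the desired class with $K_+'\subset\D$, $K_-'\cap\D=\emptyset$ and $\bar\lambda\le h\sigma$. Let $s'$ be the shares that Theorem \ref{thm:1} provides for this game. Each of them is at most $h\sigma$. At the $i$th added point, the inequality $\Gamma_{s'}>1$ gives
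\[
\sqrt{s_i'/s_i}>1-n\sqrt{h\sigma/\ell}\ge h^{-1/2}.
\]
Hence $\bar\lambda=\sum_is_i'\ge\sigma/h$, and $c=\bar\lambda/\sigma$ lies in $[1/h,h]$.

Multiply $\Sigma$ by $c$. The cooperative index becomes exactly $\sigma$. A configuration $(\pi,\lambda)$ is well-posed for the new game if and only if $(\pi,c\lambda)$ was well-posed for the old one. So the new domain contains $K_+$ and is disjoint from $K_-$. \eod

\section{Concluding Remarks}

For risk-averse linear-quadratic mean-field-type games with Brownian noise and one regime, a single inequality relates the cooperative index to the well-posedness of all games between teams. On compact sets of configurations there is no other relation, even for constant coefficients and positive definite weights. Any stronger guarantee must use more information about the game.

The construction does not prescribe the domain outside $K_+\cup K_-$. It gives no bound on the size of the coefficients, or on the dimension when they are constant. We leave open the scalar case with three or more decision-makers, the case of teams in dimension two, and populations that include risk-seeking members.

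\end{document}
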